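# Consistent Variance Estimation for Almost Every Number of Spatial Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inference on the global average treatment effect when a region containing $n$ units is cut into $m$ equal squares, the squares are randomized, and interference decays with distance. With nonrandom potential outcomes, the variance of the Horvitz–Thompson estimator has no uniformly consistent estimator in such a design, and existing methods bound it or assume a superpopulation. We ask for how many values of $m$ a single population can cause this failure, and show that the number is bounded. We construct a variance estimator whose leading biases, squared and summed over all $m$, are at most a constant that depends neither on the population nor on its size. Drawing $m$ from a slowly growing list therefore gives confidence intervals with asymptotically exact coverage under arbitrary effect heterogeneity. For any distribution of $m$, the minimax mean-squared error for the normalized variance has order $\max_k \mathbf P(m=k)+\mathbf E[(m/n)^2]$. If the orientation of the squares is also randomized, the error can be reduced to $1/m+(m/n)^2$, which no random partition into convex clusters of comparable size improves. With $m$ fixed, the standard interval can have limiting coverage zero.

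## 1. Introduction

Take $n$ units located in a square region of the plane, and let $Y_i(\mathbf d)$ be the outcome that unit $i$ would have under the assignment vector $\mathbf d\in\{0,1\}^n$. The target is the global average treatment effect
$$\theta_n=\frac1n\sum_i\big(Y_i(\mathbf 1_n)-Y_i(\mathbf 0_n)\big).$$
Leung [13] estimates it by cutting the region into $m$ equal squares, randomizing the squares, and applying a Horvitz–Thompson estimator $\hat\theta$. If interference decays with distance and $m$ is suitably chosen, $\sqrt m(\hat\theta-\theta_n)$ is approximately normal. A confidence interval then needs an estimate of its variance.

This runs into the obstacle found by Neyman [15]. The variance involves $Y_i(\mathbf 1_n)Y_j(\mathbf 0_n)$ for units $i,j$ in the same cluster, and no assignment reveals both factors. Leung avoids the obstacle with a superpopulation in which unit-level effects are weakly dependent and share a mean. That excludes, for example, a policy that works downtown and fails in the suburbs. Later work keeps the potential outcomes fixed and aims for an upper bound on the variance.

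In Neyman's problem the units of randomization are given. Here the experimenter draws them on a map, and one population can be paired with any $m$. For each $m$, every variance estimator fails on some population. We reverse the quantifiers and ask: *for how many values of $m$ can the same population make variance estimation fail?* We (1) show that, for a suitable estimator, the number is bounded, (2) find the minimax rate of variance estimation when the grid is random, and (3) obtain asymptotically exact confidence intervals.

For (1), the idea is that pairs of units on opposite sides of a cluster boundary can be observed in opposite arms. After reweighting, they stand in for the pairs that share a cluster. The substitution fails when the population has a periodic component that resonates with the grid. A bounded population has bounded energy and cannot resonate with many grids. Theorem 1 makes this precise: the resonance bias exceeds $\epsilon$ for at most $C\epsilon^{-2}$ values of $m$, however large $n$ is. We assume no smoothness, stationarity or mixing of the potential outcomes, and we change neither the design nor $\hat\theta$.

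For (2), suppose $m$ is drawn at random. Under the assumptions of [13], the minimax mean-squared error for the variance of $\sqrt m\,\hat\theta$ has order
$$\max_k\mathbf P(m=k)+\mathbf E\big[(m/n)^2\big].$$
One estimator attains this for every distribution of $m$. The first term is the chance that the grid can be guessed in advance. The second is what remains of Neyman's obstacle. Randomly translating a grid of known size does not help. Randomizing both size and orientation attains the best rate available to any random partition into convex clusters of comparable size.

For (3), it suffices to draw $m$ uniformly from a list of admissible values whose length diverges, however slowly. By contrast, the interval of [13] can have limiting coverage zero for a fixed population, even without interference.

### 1.1 Related Literature

Most design-based variance estimators target an upper bound. Aronow et al. [2] sharpen Neyman's bound, Aronow and Samii [3] give a bound under interference, and Harshaw et al. [9] optimize over quadratic bounds. Recent general constructions include [12, 16]. In the spatial setting, Faridani and Niehaus [7], Leung [14], and Faridani and Leung [6] also aim for conservative inference, and [7] already allows slower decay than [13]. It is known that kernel estimators can be anti-conservative when means are heterogeneous, and [8, 19] give corrections that restore conservativeness. We estimate the variance itself. To our knowledge, neither uniform consistency nor a minimax rate has been established for spatial cluster designs with unrestricted effect heterogeneity.

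The closest idea is that of Abadie et al. [1]. They remove the bias of clustered standard errors by estimating cluster-level effects, which requires treated and control units within each cluster. In our designs every cluster has a single treatment and units interfere. Ugander and Yin [18] randomize the partition in order to reduce the variance. We do so in order to estimate it.

Resonance between a grid and a population is a classical concern in systematic sampling [4, Ch. 8]. Kendall [10] analyzes randomly placed grids by Fourier series, and Kiêu and Mora [11] use random rescaling to remove oscillating terms from variance formulas. Our bias is bilinear in the two potential outcomes. We control it with a splitting into high and low frequencies borrowed from the theory of bilinear multipliers [5].

### 1.2 Outline

We set out the model and the difficulty with fixed grids in §2. The variance estimator and the upper and lower bounds on its error are in §3. Confidence intervals are in §4 and open questions in §5. The appendices contain the remaining proofs.

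## 2. Setup

Units are identified with their locations, which form a set $\mathcal N_n\subset\mathbb R^2$ of size $n\ge2$. Potential outcomes are nonrandom. Write $\mathbf D$ for the realized assignment, $Y_i=Y_i(\mathbf D)$, $a_i=Y_i(\mathbf 1_n)$ and $b_i=Y_i(\mathbf 0_n)$.

**Assumption 1** (Bounded Outcomes). $|Y_i(\mathbf d)|\le1$ for all $i$ and $\mathbf d$.

### 2.1 Spatial Interference

Let $\|\cdot\|$ be the Euclidean norm, $\rho$ the sup metric, $Q(x,s)$ the closed $\rho$-ball, and $\mathcal N(i,s)=Q(i,s)\cap\mathcal N_n$.

**Assumption 2** (Increasing Domain). $\mathcal N_n\subset[0,H]^2$ with $H^2\le C_0n$, and $\rho(i,j)\ge1$ for distinct units.

This implies $H\ge1$ and $n\le4H^2$.

**Assumption 3** (Interference). For a nonincreasing $\psi:[0,\infty)\to[0,2]$ with $\int_0^\infty\psi<\infty$, we have $|Y_i(\mathbf d)-Y_i(\mathbf d')|\le\psi(s)$ whenever $\mathbf d$ and $\mathbf d'$ agree on $\mathcal N(i,s)$.

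Up to normalization these are the assumptions of [13], except that Leung requires the faster decay
$$\int_0^\infty s\,\psi(s)\,ds<\infty.\tag{1}$$
Let $\mathcal Y$ be the class of potential outcomes satisfying Assumptions 1 and 3. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $C_0$, $\psi$, the treatment probability, and three smooth functions fixed in §3.1. They never depend on $n$, the locations, the potential outcomes or the grid.

### 2.2 Design and Estimator

A *grid* $g=(\mu,o)$ has a *frequency* $\mu\in\mathbb Z^2$, with $\mu_1\ge1$ and $\mu_2\ge0$, and an *offset* $o\in[0,1)^2$. Put $\mu^{(1)}=\mu$ and $\mu^{(2)}=(-\mu_2,\mu_1)$, and define grid coordinates
$$u_c(x)=\mu^{(c)}\cdot x/H+o_c,\qquad c=1,2.$$
The squares of the grid are the sets on which both $\lfloor u_1\rfloor$ and $\lfloor u_2\rfloor$ are constant. The units in one square form a *cluster*. Set
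$$m=\|\mu\|^2,\qquad \ell=H/\sqrt m,\qquad\kappa=\ell/4.$$
Each square has side $\ell$, and $m+O(\sqrt m)$ squares meet the region. We consider only grids with $\ell\ge1$. Leung's designs have $\mu=(\sqrt m,0)$ and $o=0$. The other grids are rotations and translations of equal squares.

**Assumption 4** (Design). The grid $g$ is drawn from a distribution $\Pi$, which may be degenerate. Given $g$, clusters are treated independently with fixed probability $p\in(0,1)$.

We write $\mathbf E_g$ for expectation given the grid and $\mathbf E_\Pi$ for the overall expectation. Let $\Pi^*$ be the largest probability that $\Pi$ gives to a single frequency.

Let $p_1=p$ and $p_0=1-p$, and let $\mathcal K_i(s)$ be the set of clusters that intersect $\mathcal N(i,s)$. Define
$$W_{ti}(s)=p_t^{-|\mathcal K_i(s)|}\,\mathbf 1\{D_j=t\text{ for all }j\in\mathcal N(i,s)\}.$$
These weights have mean one. For $s\le\kappa$ they are bounded, since $Q(i,s)$ has diameter less than $\ell$ and so meets at most four squares. We omit the argument when $s=\kappa$. Leung's estimator is
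$$\hat\theta=\frac1n\sum_iZ_i,\qquad Z_i=(W_{1i}-W_{0i})Y_i.\tag{2}$$
Our target is $\sigma_g^2=m\operatorname{Var}_g(\hat\theta)$, the normalized variance for the grid actually used.

It is useful to compare $\hat\theta$ with the infeasible unbiased estimator $\tilde\theta=n^{-1}\sum_i(W_{1i}a_i-W_{0i}b_i)$. Let $k_{ij}=|\mathcal K_i\cap\mathcal K_j|$ and $A_{ij}=\mathbf 1\{k_{ij}>0\}$. Then $\mathbf E_g[W_{ti}W_{tj}]=p_t^{-k_{ij}}$ and $\mathbf E_g[W_{1i}W_{0j}]=1-A_{ij}$, so
$$\tilde\sigma_g^2\equiv m\operatorname{Var}_g(\tilde\theta)=\frac m{n^2}\sum_{i,j}\Big[(p_1^{-k_{ij}}-1)a_ia_j+(p_0^{-k_{ij}}-1)b_ib_j+2A_{ij}a_ib_j\Big].\tag{3}$$
The last term is the difficult one. Leung's variance estimator is
$$\hat\sigma^2=\frac m{n^2}\sum_{i,j}(Z_i-\hat\theta)(Z_j-\hat\theta)A_{ij}.\tag{4}$$
His Theorem 4 shows that $\hat\sigma^2=\sigma_g^2+\mathcal R_n+o_p(1)$ when (1) holds, $m\to\infty$, $m=o(n)$ and $\liminf\sigma_g^2>0$. Here $\mathcal R_n$ is (4) with $Z_i$ and $\hat\theta$ replaced by their means. Outside his superpopulation model, $\mathcal R_n$ can cancel the variance entirely.

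**Proposition 1.** *Take Leung's grid with his recommended choice $m=n^{2/3}$, and $p=1/2$. There is a sequence of populations without interference, satisfying Assumptions 1 and 2, for which $\sigma_g^2\to1/2$ and $\hat\sigma^2\to0$ in probability. The coverage of $\hat\theta\pm1.96\,|\hat\sigma^2/m|^{1/2}$ tends to zero.*

*Proof.* See Appendix A. ∎

**Remark 1** (Size of the bias). In the same example the ordinary cluster-robust estimator tends to $1/4$. Using the larger of the two estimators, as in [14], gives limiting coverage of about 83 percent. The example thus appears to conflict with Theorem 5 in the September 2025 version of [14]. The error can also go the other way. Appendix A gives a population with opposite effects in the two halves of the region for which $\hat\sigma^2/\sigma_g^2\to85/21$, so the interval is about twice as long as needed.

## 3. Rate-Optimal Variance Estimation

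### 3.1 Variance Estimator

We split the difficult term of (3) by writing $A_{ij}=(A_{ij}-G_{ij})+G_{ij}$. The kernel $G$ is built to have two properties. It equals $A_{ij}$ on pairs that cannot be observed in opposite arms, so the first part can be estimated. It averages to zero when a pair is translated across the grid, so the second part is small in the absence of resonance.

Fix three infinitely differentiable functions:

- an even probability density $\phi$ that vanishes outside $(-1/4,1/4)$;
- $\chi:[0,\infty)\to[0,1]$, equal to one on $[0,5/2]$ and zero on $[3,\infty)$;
- $\omega:[0,1]\to[0,1]$, equal to zero on $[0,1/4]$, with $\omega(t)+\omega(1-t)=1$.

For points $x\ne y$, let $h=u(y)-u(x)$ and $z=(u(x)+u(y))/2$. Define
$$G(x,y)=\chi(\|h\|)\left[1-\sum_{c=1}^2\omega\Big(\frac{h_c^2}{\|h\|^2}\Big)\sum_{q\in\mathbb Z}\frac1{|h_c|}\,\phi\Big(\frac{z_c-q}{|h_c|}\Big)\right],\tag{5}$$
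where terms with $h_c=0$ are omitted. Set $G(x,x)=1$ and $G_{ij}=G(i,j)$. The inner sum is nonzero only if a grid line passes near the midpoint of the pair. The factor $1/|h_c|$ compensates for how rarely that happens to close pairs.

With $s_{ij}=\|i-j\|/12$, our estimator is
$$\hat v=\frac m{n^2}\sum_{i,j}\left[\sum_{t=0}^1(1-p_t^{k_{ij}})W_{ti}W_{tj}+2(A_{ij}-G_{ij})\,W_{1i}(s_{ij})\,W_{0j}(s_{ij})\right]Y_iY_j.\tag{6}$$
It uses neither $\psi$ nor $\Pi$. In the last term, the exposure radius is proportional to the distance between the two units. Close pairs are badly contaminated by interference, but they carry little total weight.

### 3.2 Rate of Convergence

Interference enters our bounds through
$$\beta(\ell)=\frac1{\ell^2}\Big(1+\int_0^\infty\min\{s,\ell\}\,\psi(s)\,ds\Big).$$
We always have $\psi(\kappa)\lesssim\beta(\ell)\lesssim1/\ell$. Under Leung's condition (1), $\beta(\ell)\asymp\ell^{-2}\asymp m/n$.

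**Theorem 1.** *Under Assumptions 1–4, there are numbers $\Delta_\mu\ge0$, determined by the population, such that $\sum_\mu\Delta_\mu^2\lesssim1$ and, for every grid $g=(\mu,o)$,*
$$\mathbf E_g\big[(\hat v-\sigma_g^2)^2\big]\lesssim\Delta_\mu^2+\frac1m+\beta(\ell)^2.\tag{7}$$
*Consequently,*
$$\sup_{\mathcal Y}\mathbf E_\Pi\big[(\hat v-\sigma_g^2)^2\big]\lesssim\Pi^*+\mathbf E_\Pi\Big[\frac1m+\beta(\ell)^2\Big].\tag{8}$$

*Proof.* We use four lemmas from Appendix B. Form $\tilde v$ from (6) by replacing each outcome with $a_i$ when it multiplies a weight $W_{1i}(\cdot)$, and with $b_i$ when it multiplies $W_{0i}(\cdot)$. By Lemma B.1(a), only pairs with $\|i-j\|\le3\ell$ contribute, so $s_{ij}\le\kappa$ and all weights are bounded. Assumption 3 and Lemma B.1(c) give, for every assignment,
$$|\hat v-\tilde v|\lesssim\frac m{n^2}\sum_{i,j}\big[A_{ij}\psi(\kappa)+|A_{ij}-G_{ij}|\,\psi(s_{ij})\big]\lesssim\beta(\ell).$$

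Group the terms of $\tilde v$ by the cluster containing $i$. There are $O(m)$ groups. By Lemma B.1(c), each is bounded by a constant times $m\ell^4/n^2\asymp1/m$. Each depends only on clusters within distance $4\ell$ of its own, so it is independent of all but boundedly many others. Hence $\operatorname{Var}_g(\tilde v)\lesssim1/m$.

By Lemma B.1(a), $W_{1i}(s_{ij})$ and $W_{0j}(s_{ij})$ are independent whenever $A_{ij}\ne G_{ij}$. Comparison with (3) gives
$$\mathbf E_g[\tilde v]=\tilde\sigma_g^2-\frac{2m}{n^2}\sum_{i,j}G_{ij}a_ib_j.$$
Lemma B.2 shows that $|\sigma_g^2-\tilde\sigma_g^2|\lesssim\beta(\ell)$. The main step, carried out in Lemmas B.3 and B.4, bounds the last term by a constant times $\Delta_\mu+\ell^{-2}$, with $\sum_\mu\Delta_\mu^2\lesssim1$. This proves (7). Finally, $\mathbf E_\Pi[\Delta_\mu^2]\le\Pi^*\sum_\mu\Delta_\mu^2$, which gives (8). ∎

Inequality (7) does not involve any randomization of the grid. For a given population, $\Delta_\mu$ exceeds $\epsilon$ at no more than $C\epsilon^{-2}$ frequencies.

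We next show that the terms of (8) are unavoidable. Define
$$\mathfrak R(\Pi)=\inf_{\check v}\ \sup_{\mathcal Y}\ \mathbf E_\Pi\big[(\check v-\sigma_g^2)^2\big],$$
where the infimum is over all functions of the locations, the partition, the assignments and the observed outcomes.

**Theorem 2.** *Fix any locations satisfying Assumption 2.*

*(a) For every distribution $\Pi$ over grids, $\mathfrak R(\Pi)\gtrsim\Pi^*+\mathbf E_\Pi[(m/n)^2]$.*

*(b) Let $1\le m_0\le H^2$ and $\ell_0=H/\sqrt{m_0}$. Replace the grid by any random partition of $[0,H]^2$ into at most $C_1m_0$ convex sets of diameter at most $C_1\ell_0$. Let the normalization $m\ge m_0$ and the radius $\kappa\ge\ell_0/8$ be any functions of the partition. Then, with a constant that may also depend on $C_1$,*
$$\mathfrak R(\Pi)\gtrsim\frac1{m_0}+\Big(\frac{m_0}n\Big)^2+\psi(\ell_0)^2.$$

*Proof.* See Appendix B. ∎

**Corollary 1.** *(a) $\mathfrak R(\Pi_n)\to0$ if and only if $\Pi_n^*\to0$ and $m/n\to0$ in probability.*

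*(b) Suppose (1) holds. If all grids in the support of $\Pi$ have $\mu_2=0$, or all have $m_0\le m\le4m_0$ for some $m_0\geq 1$, then*
$$\mathfrak R(\Pi)\asymp\Pi^*+\mathbf E_\Pi\big[(m/n)^2\big],$$
*and $\hat v$ attains this rate.*

*Proof.* Splitting the frequencies according to whether $m\le1/\Pi^*$ gives $\mathbf E_\Pi[1/m]\lesssim\Pi^*(1+\log(1/\Pi^*))$. Since $\beta(\ell)^2\lesssim m/n\lesssim1$, (a) follows from the two theorems. For (b), it is enough to show $\mathbf E_\Pi[1/m]\lesssim\Pi^*$. In the first case this holds because $\sum_{M\ge1}M^{-2}<\infty$. In the second there are $O(m_0)$ frequencies, so $\Pi^*\gtrsim1/m_0$. ∎

### 3.3 Design Examples

The first three examples assume (1).

*Random translation.* If the frequency is fixed, then $\Pi^*=1$ and the risk is bounded away from zero for every distribution of the offset. A uniform offset separates any two distinct units with positive probability, so that property alone does not give consistency.

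*Random number of squares.* Use Leung's grid with $\sqrt m$ uniform on $\{M,\dots,M+L-1\}$, where $L\le M$. The minimax risk has order $1/L+(M^2/n)^2$. If $L\to\infty$ and $L=o(M)$, the first term vanishes while the number of clusters changes only by a factor $1+o(1)$. The values need not be consecutive or coprime. Nested grids with $m$ a power of four are also covered.

*Random number and orientation.* Draw $\mu$ uniformly subject to $m_0\le\|\mu\|^2\le4m_0$. Then $\Pi^*\asymp1/m_0$ and the risk has order $1/m_0+(m_0/n)^2$. This matches Theorem 2(b), so irregular convex clusters cannot improve on equal squares. The rate is best at $m_0=n^{2/3}$, which is also Leung's default for estimating $\theta_n$. At that choice both $\theta_n$ and $\sigma_g^2$ are estimated with error $O_p(n^{-1/3})$.

*Slow decay.* Use the previous design with $\psi(s)=\min\{1,s^{-\gamma}\}$, where $\gamma>1$ and $\gamma\ne2$. Theorems 1 and 2(b) give
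$$\mathfrak R(\Pi)\asymp\frac1{m_0}+\Big(\frac{m_0}n\Big)^{\min\{\gamma,2\}}.$$
Thus interference has no effect on the rate above Leung's threshold $\gamma=2$, and changes the exponent below it. At $\gamma=2$ our bounds differ by logarithmic factors.

## 4. Inference

Let $z_{1-\alpha/2}$ be the standard normal quantile, and consider the interval
$$\mathcal I=\hat\theta\pm z_{1-\alpha/2}\sqrt{\max\{\hat v,0\}/m}.\tag{9}$$

**Theorem 3.** *Under Assumptions 1–4, suppose that $\Pi_n^*\to0$, and that $m/n\to0$ and $\sqrt m\,\psi(\kappa)\to0$ in probability. Then for every $\underline\sigma>0$,*
$$\sup_{\mathcal Y}\ \mathbf E_{\Pi_n}\Big[\big|\mathbf P_g(\theta_n\in\mathcal I)-(1-\alpha)\big|\,\mathbf 1\{\sigma_g\ge\underline\sigma\}\Big]\to0.$$

*Proof.* See Appendix B. ∎

The indicator plays the role of the non-degeneracy assumption in [13], and $\sqrt m\,\psi(\kappa)\to0$ is the usual condition for negligible bias. If $\sigma_g\ge\underline\sigma$ with probability tending to one, the coverage tends to exactly $1-\alpha$. This holds unconditionally, and also conditionally on the grid outside a set of grids of vanishing probability.

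### 4.1 Practical Recommendations

Condition (1) and monotonicity imply $\psi(s)=o(s^{-2})$. The last two conditions of Theorem 3 therefore hold whenever $m\asymp n^{2/3}$. An experimenter who follows [13] can draw the grid uniformly from the frequencies with $\|\mu\|^2$ within a fixed percentage of $n^{2/3}$, run the experiment as before, and report (9). The grid must really be drawn at random. Clusters that follow streets or district lines may be aligned with the heterogeneity, which is the situation in Theorem 2(a).

These recommendations rest on rates. We have not optimized the constants or studied finite-sample performance, and with few clusters a conservative estimator may be preferable.

## 5. Conclusion

In spatial cluster designs, Neyman's obstacle has two parts. The unit-level part is unavoidable but has size only $m/n$. The cluster-level part can have size one, but only when the population resonates with the grid, and a population can do so for only a bounded number of frequencies. A small amount of randomness in the number of clusters therefore replaces the superpopulation assumption.

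Our upper bound uses the periodicity of the grid. It is open whether partitions produced by clustering algorithms have a similar property as the number of clusters varies. The exact rate at $\gamma=2$ is also open, as is the need for a logarithmic factor when $\Pi$ mixes many orientations over many scales.

## Appendix A. Bias of the Existing Variance Estimator

*Proof of Proposition 1.* Let $q$ run over powers of two. Put $M=16q^2$, $H=4qM$ and $\mathcal N_n=\{\frac12,\frac32,\dots,H-\frac12\}^2$. The grid with $\mu=(M,0)$ and $o=0$ has $m=n^{2/3}$ and $\kappa=q$.

For each pair $e$ of clusters sharing a side, let $B_e$ be the set of units within $\rho$-distance $q$ of the midpoint of that side. These sets are disjoint, each has $n/(4m)$ units, and $\mathcal K_i=e$ for $i\in B_e$. Let $\epsilon_e=1$ for horizontal neighbors and $\epsilon_e=-1$ for vertical neighbors. Set $Y_i(\mathbf d)=\epsilon_e(2d_i-1)$ on $B_e$, and set all other outcomes to zero. Since $\sum_e\epsilon_e=0$, we have $\theta_n=0$.

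Let $S_e=1$ if the two clusters in $e$ have the same assignment and $S_e=-1$ otherwise. These variables have mean zero and are pairwise independent. On $B_e$ we have $Z_i=2\epsilon_e(1+S_e)$, so
$$\hat\theta=\frac1{2m}\sum_e\epsilon_eS_e,\qquad\sigma_g^2=\frac{2M(M-1)}{4m}\to\frac12.$$
Because $\hat\theta=\tilde\theta$, (B.7) below gives $\sqrt m\,\hat\theta\to N(0,1/2)$ in distribution.

Dropping the centering in (4) changes it by $O(|\hat\theta|)$, so
$$\hat\sigma^2=\frac1{4m}\sum_e\ \sum_{e':\,e'\cap e\ne\emptyset}\epsilon_e\epsilon_{e'}(1+S_e)(1+S_{e'})+o_p(1).$$
Apart from $O(M)$ pairs at the edge of the region, each $e$ meets itself, two parallel pairs and four perpendicular pairs. The inner sum then has mean $2+2-4=0$. The main term thus has mean $O(1/M)$, and its variance is $O(1/m)$ by local dependence. Hence $\hat\sigma^2\to0$ in probability, and the coverage tends to zero. ∎

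*Calculations for Remark 1.* An interior cluster $\mathcal C$ contains half of each of four sets $B_e$, so $\sum_{i\in\mathcal C}Z_i=\frac n{4m}\sum_{e\ni\mathcal C}\epsilon_eS_e$. It follows that
$$\frac m{n^2}\sum_{\mathcal C}\Big(\sum_{i\in\mathcal C}Z_i\Big)^2\to\frac14$$
in probability. The limiting coverage is $\mathbf P(|N(0,1)|\le1.96/\sqrt2)\approx0.83$. The Hájek versions used in [14] have the same limits because $\sum_ia_i=\sum_ib_i=0$.

For the second example, keep the lattice and grid. Let $Y_i(\mathbf d)=2d_i-1$ on the left half and $1-2d_i$ on the right half. Away from the edge, the values of $\mathcal K_i$ divide the units into blocks of size $n/(4m)$. Per cluster, there is one block with $|\mathcal K_i|=1$, two with $|\mathcal K_i|=2$ and one with $|\mathcal K_i|=4$. These share a cluster with 9, 15 and 25 blocks respectively, so $\frac m{n^2}\sum A_{ij}\to64/16=4$.

Next, $2^{k_{ij}}-1$ counts the nonempty subsets of $\mathcal K_i\cap\mathcal K_j$. Per cluster, one singleton occurs in nine blocks, two adjacent pairs occur in three blocks each, and seven other sets occur in one block each. Hence $\frac m{n^2}\sum(2^{k_{ij}}-1)\to106/16$. By (3), $\sigma_g^2\to21/4$. Also $\mathcal R_n\to16$, so $\hat\sigma^2\to85/4$ in probability.

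## Appendix B. Proofs

By Assumption 2, a rectangle of any orientation with sides at least one contains at most a constant times its area in units. There are $O(m)$ clusters and $m/n^2\asymp1/(m\ell^4)$. So for nonnegative $x_{ij}$,
$$\frac m{n^2}\sum_{i,j}x_{ij}\lesssim\frac1{\ell^4}\max_{\mathcal C}\sum_{i\in\mathcal C}\sum_jx_{ij},\tag{B.1}$$
where the maximum is over clusters. Let $\delta(x)$ be the Euclidean distance from $x$ to the nearest grid line. With $r_{ij}=\|i-j\|$, define $\bar G_{ii}=0$ and
$$\bar G_{ij}=\Big(1+\frac\ell{r_{ij}}\mathbf 1\{\delta(i)\le2r_{ij}\}\Big)\mathbf 1\{r_{ij}\le6\ell\},\qquad i\ne j.$$

**Lemma B.1.** *(a) If $A_{ij}=1$, then $r_{ij}<5\ell/2$. If $A_{ij}\ne G_{ij}$, then $0<r_{ij}<3\ell$ and $\mathcal K_i(s_{ij})\cap\mathcal K_j(s_{ij})=\emptyset$.*

*(b) Let $r=\|x-y\|>0$. Every partial derivative of $G$ of order $k\in\{0,1,2,3\}$ satisfies*
$$|\partial^kG(x,y)|\lesssim r^{-k}\Big(1+\frac\ell r\mathbf 1\{\delta(x)\le r\}\Big)\mathbf 1\{r\le3\ell\}.\tag{B.2}$$

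*(c) We have $|A_{ij}-G_{ij}|\lesssim\bar G_{ij}$. For every cluster $\mathcal C$, with sums over $i\in\mathcal C$ and $j\ne i$,*
$$\sum\bar G_{ij}\lesssim\ell^4,\qquad\sum\bar G_{ij}\,\psi(s_{ij})\lesssim\ell^4\beta(\ell),\qquad\sum\bar G_{ij}\,r_{ij}^{-3}\lesssim\ell^2.\tag{B.3}$$

*Proof.* (a) If $A_{ij}=1$, then $i$ and $j$ are within Euclidean distance $\sqrt2\kappa$ of a common square. Hence $r_{ij}\le\sqrt2\ell+2\sqrt2\kappa<5\ell/2$, and $\chi(\|h\|)=1$.

Suppose in addition that $G_{ij}\ne1$. Then $i\ne j$, and for some $c$ and $q$ we have $|h_c|>\|h\|/2$ and $|z_c-q|<|h_c|/4$. So $i$ and $j$ lie on opposite sides of the line $\{u_c=q\}$, each at distance more than $r_{ij}/8$ from it. As $\sqrt2s_{ij}<r_{ij}/8$, this line separates $Q(i,s_{ij})$ from $Q(j,s_{ij})$.

If instead $A_{ij}=0$ and $G_{ij}\ne0$, then $0<r_{ij}<3\ell$. Hence $s_{ij}\le\kappa$, and the claim follows from $\mathcal K_i\cap\mathcal K_j=\emptyset$.

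(b) Note that $\|h\|=r/\ell$, and that $G$ vanishes for $r\ge3\ell$. Derivatives of order $k$ of $\chi(\|h\|)$ are $O(\ell^{-k})$, and hence $O(r^{-k})$. At most two values of $q$ contribute for each $c$. The $(c,q)$ term in (5) is a smooth function of $(z_c-q,h)$ for $h\ne0$. It is homogeneous of degree $-1$ and supported where $|z_c-q|\le|h_c|/4$ and $|h_c|\ge\|h\|/2$. Its derivatives of order $k$ in $(x,y)$ are therefore $O(\ell^{-k}\|h\|^{-1-k})=O(\ell r^{-1-k})$. On its support $\delta(x)\le r$.

(c) The first claim follows from (a), (b) and $A_{ii}=G_{ii}$. Let $1\le s\le6\ell$. A cluster has $O(\ell^2)$ units, of which $O(\ell s)$ satisfy $\delta(i)\le4s$. Each unit has $O(s^2)$ others within distance $2s$. Thus
$$\sum_{i\in\mathcal C}\ \sum_{j:\,s\le r_{ij}<2s}\bar G_{ij}\lesssim\ell^2s^2+\frac\ell s\cdot\ell s\cdot s^2\lesssim\ell^2s^2.$$
Summing over $s=1,2,4,\dots$ with the appropriate weights gives (B.3). For the middle bound, use $s^2\psi(s/12)\lesssim\int_{s/24}^{s/12}t\,\psi(t)\,dt$. ∎

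**Lemma B.2.** $|\sigma_g^2-\tilde\sigma_g^2|\lesssim\beta(\ell)$.

*Proof.* We use the telescoping argument familiar from near-epoch dependence. Fix $t\in\{0,1\}$. Let $Y_i^{(k)}$ be the outcome of $i$ under the assignment that equals $\mathbf D$ on $\mathcal N(i,2^k\kappa)$ and equals $t$ elsewhere. If $W_{ti}\ne0$, then $Y_i^{(0)}=Y_i(t\mathbf 1_n)$. For large $k$, $Y_i^{(k)}=Y_i$. Hence
$$W_{ti}\big(Y_i-Y_i(t\mathbf 1_n)\big)=\sum_{k\ge0}W_{ti}\big(Y_i^{(k+1)}-Y_i^{(k)}\big).$$
The $k$th term is $O(\psi(2^k\kappa))$ and depends only on clusters meeting $Q(i,2^{k+1}\kappa)$. It is independent of the corresponding term for all but $O(4^k\ell^2)$ units. Its average over $i$ therefore has standard deviation $O(2^k\psi(2^k\kappa)/\sqrt m)$. By Minkowski's inequality,
$$|\sigma_g-\tilde\sigma_g|\lesssim\sum_{k\ge0}2^k\psi(2^k\kappa)\le\frac2\kappa\int_{\kappa/2}^\infty\psi\lesssim\beta(\ell).$$
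Finally, $\tilde\sigma_g\lesssim1$ by (3) and Lemma B.1(a), and $\beta(\ell)\lesssim1$. ∎

**Lemma B.3.** *Let $a$ and $b$ be measurable functions on $\mathbb R^2$ that are bounded by one and vanish outside $[-H,2H]^2$. With $G$ the kernel of the grid $(\mu,o)$,*
$$\sum_\mu\ \sup_o\ \Big(\frac m{H^4}\iint G(x,y)\,a(x)\,b(y)\,dx\,dy\Big)^2\lesssim1.$$

*Proof.* By rescaling, take $H=1$. Write $e(t)=\exp(2\pi\mathrm it)$, and use hats for Fourier transforms and coefficients.

*Step 1: expansion in harmonics.* Poisson summation gives
$$\sum_qt^{-1}\phi\big((z-q)/t\big)=\sum_k\hat\phi(kt)e(kz)\qquad\text{for }t>0.$$
Since $\hat\phi(0)=1$ and the two factors $\omega(\cdot)$ in (5) sum to one, the terms with $k=0$ cancel the leading one. Thus
$$G(x,y)=-\chi(\|h\|)\sum_{c}\omega\Big(\frac{h_c^2}{\|h\|^2}\Big)\sum_{k\ne0}\hat\phi(kh_c)\,e(kz_c).$$
Put $y=x+v$ and $\xi=k\mu^{(c)}$. Then $kh_c=\xi\cdot v$, $kz_c=\xi\cdot x+\xi\cdot v/2+ko_c$ and $m=\|\xi\|^2/k^2$. Therefore
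$$m\iint G(x,y)a(x)b(y)\,dx\,dy=-\sum_c\sum_{k\ne0}\frac{e(ko_c)}{k^2}\,\Theta_{k,\,k\mu^{(c)}}(a,b),$$
where
$$\Theta_{k,\xi}(a,b)=\int F_{k,\xi}(v)\int a(x)\,b(x+v)\,e(\xi\cdot x)\,dx\,dv,$$
$$F_{k,\xi}(v)=\|\xi\|^2\,\chi\Big(\frac{\|\xi\|\|v\|}{|k|}\Big)\,\omega\Big(\frac{(\xi\cdot v)^2}{\|\xi\|^2\|v\|^2}\Big)\,\hat\phi(\xi\cdot v)\,e(\xi\cdot v/2).$$
The function $F_{k,\xi}$ is bounded, compactly supported, and smooth away from the origin. On its support $|\xi\cdot v|\ge\|\xi\|\|v\|/2$, and $\hat\phi$ is a Schwartz function. So, uniformly in $k$,
$$|F_{k,\xi}(v)|+\frac{\|\nabla F_{k,\xi}(v)\|}{\|\xi\|}\lesssim\|\xi\|^2\,\Phi(\|\xi\|\|v\|),\qquad\Phi(t)=\frac1{t(1+t)^2}.\tag{B.4}$$
The function $\Phi$ is decreasing and $\Phi(\|\cdot\|)$ is integrable on $\mathbb R^2$. This justifies the exchange of sum and integral above.

The offset enters only through the factors $e(ko_c)$, and $\mu\mapsto k\mu^{(c)}$ is injective. By the triangle inequality and $\sum k^{-2}<\infty$, it suffices to prove that, uniformly in $k$,
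$$\sum_{\xi\in k\mathbb Z^2\setminus\{0\}}|\Theta_{k,\xi}(a,b)|^2\lesssim1.\tag{B.5}$$

*Step 2: a single scale.* Fix $k$ and drop it from the notation. For $\xi$ in (B.5), $F_\xi$ vanishes when $\|v\|\ge3$. We may therefore extend $a$ and $b$ periodically and take the inner integral over $\mathbb T=\mathbb R^2/8\mathbb Z^2$ without changing $\Theta_\xi$. Function norms below are taken on $\mathbb T$. Since $F_\xi(-v)e(\xi\cdot v)=F_\xi(v)$, the form $\Theta_\xi$ is symmetric in its two arguments.

For $\lambda\in\{1,2,4,\dots\}$, let $\Xi_\lambda$ be the set of $\xi$ in (B.5) with $\lambda\le\|\xi\|<2\lambda$. Suppose kernels $K_\xi$ satisfy $|K_\xi(v)|\lesssim\lambda^2\Phi(\lambda\|v\|)$ for $\xi\in\Xi_\lambda$. Apply Minkowski's integral inequality in $v$ and then Bessel's inequality in $x$. For $f_1\in L^\infty$ and $f_2\in L^2$, this gives
$$\Big(\sum_{\xi\in\Xi_\lambda}\Big|\int K_\xi(v)\int_{\mathbb T}f_1(x)f_2(x+v)e(\xi\cdot x)\,dx\,dv\Big|^2\Big)^{1/2}\lesssim\|f_1\|_\infty\|f_2\|_2.\tag{B.6}$$

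*Step 3: summing over scales.* Fix a Schwartz function $\eta$ with $0\le\hat\eta\le1$, such that $\hat\eta(\nu)=1$ for $\|\nu\|\le1/8$ and $\hat\eta(\nu)=0$ for $\|\nu\|\ge1/4$. Let $b_\lambda$ be the convolution of $b$ with $\lambda^2\eta(\lambda\,\cdot)$. Then $\|b_\lambda\|_\infty\lesssim1$, and $b_\lambda$ has only frequencies of norm at most $\lambda/4$.

We can write $b-b_\lambda=\operatorname{div}V_\lambda$, where the vector field $V_\lambda$ has mean zero and Fourier coefficients
$$\hat V_\lambda(\nu)=\frac{\nu}{2\pi\mathrm i\|\nu\|^2}\big(1-\hat\eta(\nu/\lambda)\big)\hat b(\nu),\qquad\nu\in\tfrac18\mathbb Z^2\setminus\{0\}.$$
By Parseval's identity,
$$\sum_\lambda\lambda^2\|V_\lambda\|_2^2\lesssim\sum_{\nu\ne0}|\hat b(\nu)|^2\sum_{\lambda\le8\|\nu\|}\frac{\lambda^2}{\|\nu\|^2}\lesssim\|b\|_2^2\lesssim1.$$
Define $a_\lambda$ and $U_\lambda$ from $a$ in the same way. For $\xi\in\Xi_\lambda$, symmetry gives
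$$\Theta_\xi(a,b)=\Theta_\xi(b,\operatorname{div}U_\lambda)+\Theta_\xi(a_\lambda,\operatorname{div}V_\lambda)+\Theta_\xi(a_\lambda,b_\lambda).$$
The last term is zero, because $a_\lambda(\cdot)\,b_\lambda(\cdot+v)$ has only frequencies of norm at most $\lambda/2<\|\xi\|$.

In the other two terms we integrate by parts in $v$:
$$\int F_\xi(v)\operatorname{div}V_\lambda(x+v)\,dv=-\int\nabla F_\xi(v)\cdot V_\lambda(x+v)\,dv.$$
For trigonometric polynomials this follows by removing a small disc around the origin, whose boundary term vanishes since $F_\xi$ is bounded. The general case follows by taking $L^2$ limits. By (B.4), we may apply (B.6) to each component of $\lambda^{-1}\nabla F_\xi$. Hence
$$\sum_{\xi\in\Xi_\lambda}|\Theta_\xi(a,b)|^2\lesssim\lambda^2\big(\|U_\lambda\|_2^2+\|V_\lambda\|_2^2\big).$$
Summing over $\lambda$ proves (B.5). ∎

**Lemma B.4.** *There are $\Delta_\mu\ge0$ with $\sum_\mu\Delta_\mu^2\lesssim1$ such that, for every grid,*
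$$\frac m{n^2}\Big|\sum_{i,j}G_{ij}a_ib_j\Big|\lesssim\Delta_\mu+\ell^{-2}.$$

*Proof.* Let $\zeta_0$ be $4/3$ times the uniform density on $[-\frac1{16},\frac1{16}]$ minus $1/3$ times the uniform density on $[-\frac18,\frac18]$. It integrates to one, and its first two moments vanish. Put $\zeta(x)=\zeta_0(x_1)\zeta_0(x_2)$ and
$$a(x)=\sum_ia_i\zeta(x-i),\qquad b(y)=\sum_jb_j\zeta(y-j).$$
The summands have disjoint supports, so these functions are bounded by an absolute constant. They do not depend on the grid. Define
$$\Delta_\mu=\sup_o\ \frac m{H^4}\Big|\iint G(x,y)a(x)b(y)\,dx\,dy\Big|.$$
By Lemma B.3, $\sum_\mu\Delta_\mu^2\lesssim1$.

The double integral equals $\sum_{i,j}G_{ij}^\circ a_ib_j$, where $G_{ij}^\circ=\iint G(x,y)\zeta(x-i)\zeta(y-j)\,dx\,dy$. It remains to compare $G_{ij}^\circ$ with $G_{ij}$.

Let $i\ne j$, $x\in Q(i,1/8)$ and $y\in Q(j,1/8)$. Then $r_{ij}/2\le\|x-y\|\le3r_{ij}/2$, and $\delta(x)\le\|x-y\|$ implies $\delta(i)\le2r_{ij}$. Expand $G$ to second order around $(i,j)$. The linear and quadratic terms integrate to zero, so (B.2) gives
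$$|G_{ij}^\circ-G_{ij}|\lesssim\bar G_{ij}\,r_{ij}^{-3}.$$
For $i=j$, (B.2) and local integrability of $\|x-y\|^{-1}$ give $|G_{ii}^\circ-G_{ii}|\lesssim1+\ell\,\mathbf 1\{\delta(i)\le1\}$. This sums to $O(\ell^2)$ over a cluster. By (B.3) and (B.1), $\frac m{n^2}\sum_{i,j}|G_{ij}^\circ-G_{ij}|\lesssim\ell^{-2}$. ∎

For the lower bounds, note that (3) holds for any partition. Call a set of units *uncut* if it lies within one cluster.

**Lemma B.5.** *Let $\mathcal B$ be a nonrandom family of disjoint sets of units, and put $T=n^{-2}\sum_{B\in\mathcal B}|B|^2$. For any random partition:*

*(a) $\mathfrak R(\Pi)\ge4T^2\,\mathbf E_\Pi[m^2\,\mathbf 1\{\text{every }B\in\mathcal B\text{ is uncut}\}]$.*

*(b) $\mathfrak R(\Pi)\ge4n^{-4}\,\mathbf E_\Pi[m^2\sum_{B\text{ uncut}}|B|^4]$.*

*(c) If every $B\in\mathcal B$ has $\rho$-diameter at most $s$, then $\mathfrak R(\Pi)\ge\psi(s)^2\,T^2\,\mathbf E_\Pi[m^2\,\mathbf 1\{\kappa\ge s\}]$.*

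*Proof.* We bound the maximum risk below by an average over priors on $\mathcal Y$. Outcomes outside $\bigcup\mathcal B$ are zero. Let $\epsilon_B$ be independent uniform signs, and write $g$ for the realized partition.

(a) For $i\in B$, put $Y_i(\mathbf d)=\epsilon_Bd_i+\epsilon_B'(1-d_i)$. There is no interference, so $\sigma_g^2$ is given by (3). Compare the two priors $\epsilon'=\epsilon$ and $\epsilon'=-\epsilon$.

Condition on a partition for which every $B$ is uncut. Each $B$ then reveals just one of its two signs, so the data have the same law under both priors. In (3), the first two terms have the same mean under both priors, and the third has mean $\pm2mT$. The two means of $\check v-\sigma_g^2$ thus differ by $4mT$. The average of the two conditional mean-squared errors is therefore at least $4m^2T^2$.

(b) Use the same outcomes, but with all the signs $\epsilon_B,\epsilon_B'$ independent. Condition on $g$ and $\mathbf D$. The products $\epsilon_B\epsilon_B'$ are orthonormal. If $B$ is uncut, one of its signs does not affect the data, so $\epsilon_B\epsilon_B'$ is orthogonal to $\check v$. By (3), its inner product with $\sigma_g^2$ is $2m|B|^2/n^2$. Apply Bessel's inequality to $\check v-\sigma_g^2$.

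(c) For $i\in B$, put
$$Y_i(\mathbf d)=\tfrac12\psi(s)\,\epsilon_B\prod_{j\in B}d_j+\epsilon_B'(1-d_i).$$
At most one of the two terms is nonzero, so Assumption 1 holds. Other units' assignments change $Y_i$ by at most $\psi(s)/2$, and those outside $\mathcal N(i,s)$ do not change it, so Assumption 3 holds.

Under any assignment, the outcomes in $B$ involve only one of its two signs. If $\kappa\ge s$, then $\hat\theta=\tilde\theta$ and $A_{ij}=1$ within each $B$. The argument for (a) applies, with the third term of (3) now having mean $\pm\psi(s)mT$. ∎

*Proof of Theorem 2.* Lemma B.5(a) with singletons gives $\mathfrak R(\Pi)\ge4\mathbf E_\Pi[(m/n)^2]$ in both parts. Below, $K$ is a large integer depending only on $C_0$ and $C_1$, and constants in $O(\cdot)$ do not depend on $K$.

(a) Let $\mu$ be the most likely frequency, and let $m$ and $\ell$ refer to it. If $\ell\le K$, the singleton bound is already $\gtrsim\Pi^*$. Otherwise, tile the plane by the squares of the grid $(K\mu,0)$, which have side $\ell/K$. Color each tile by its two indices modulo $K$.

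There are $K^2$ colors. Each has $O(m)$ nonempty tiles and $O(n/K^2)$ units. Call a color *intact* for the offset $o$ if each of its tiles lies within one square of $(\mu,o)$. For any $o$, at most $2K$ colors are not intact, so for large $K$ the intact colors contain at least $n/2$ units.

Averaging over the offset, some color with $n'$ units satisfies $n'\,\mathbf P(\text{intact}\mid\mu)\ge n/(2K^2)$. Thus $n'\gtrsim n$ and $\mathbf P(\text{intact}\mid\mu)\gtrsim1$. Let $\mathcal B$ consist of the sets of units in its tiles. Cauchy–Schwarz gives $mT\gtrsim1$, and Lemma B.5(a) gives $\mathfrak R(\Pi)\gtrsim\Pi^*$.

(b) Tiles of side $\ell_0/8$ split the population into $O(m_0)$ sets, for which $m_0T\gtrsim1$. Lemma B.5(c) gives $\mathfrak R(\Pi)\gtrsim\psi(\ell_0/8)^2\ge\psi(\ell_0)^2$.

It remains to obtain the term $1/m_0$. If $\ell_0\le K$, it follows from the singleton bound. Otherwise use tiles of side $\ell_0/K$. A cut tile meets the boundary of one of the convex sets. Each boundary has length $O(\ell_0)$ and meets $O(K)$ tiles. The cut tiles therefore contain $O(m_0K(\ell_0/K)^2)=O(n/K)$ units, which is at most $n/2$ for large $K$.

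There are $O(K^2m_0)$ nonempty tiles, so Hölder's inequality gives $\sum_{B\text{ uncut}}|B|^4\gtrsim n^4/m_0^3$. Lemma B.5(b) completes the proof. ∎

*Proof of Theorem 3.* We use Theorem 3.6 of Ross [17]. Let $X_1,\dots,X_J$ have mean zero, finite fourth moments, and a dependency graph whose neighborhoods, each including its own vertex, have size at most $N$. Put $\tau^2=\operatorname{Var}(\sum_kX_k)$. Then the Wasserstein distance between $\sum_kX_k/\tau$ and a standard normal variable is at most
$$\frac{N^2}{\tau^3}\sum_k\mathbf E|X_k|^3+\frac{\sqrt{28}\,N^{3/2}}{\sqrt\pi\,\tau^2}\Big(\sum_k\mathbf EX_k^4\Big)^{1/2}.$$
Group the centered terms of $\sqrt m(\tilde\theta-\theta_n)$ by cluster. This gives $O(m)$ variables of size $O(m^{-1/2})$ with $N$ bounded. Hence, given the grid,
$$d_W\Big(\frac{\sqrt m(\tilde\theta-\theta_n)}{\tilde\sigma_g},\,N(0,1)\Big)\lesssim\frac{\tilde\sigma_g^{-3}+\tilde\sigma_g^{-2}}{\sqrt m}.\tag{B.7}$$
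By Assumption 3, $|\hat\theta-\tilde\theta|\lesssim\psi(\kappa)$ for every assignment.

Let $\varepsilon_g=\Delta_\mu+1/m+1/\ell+\sqrt m\,\psi(\kappa)$. Take any sequence of populations and grids with $\varepsilon_g\to0$ and $\sigma_g\ge\underline\sigma$. Lemma B.2 gives $\tilde\sigma_g/\sigma_g\to1$, and (7) gives $\hat v/\sigma_g^2\to1$ in probability. By (B.7) and Slutsky's lemma, $\mathbf P_g(\theta_n\in\mathcal I)\to1-\alpha$.

The sequence was arbitrary. So for every $\epsilon>0$ there is a $t>0$ such that the coverage error is at most $\epsilon$ whenever $\varepsilon_g\le4t$ and $\sigma_g\ge\underline\sigma$. At most $O(t^{-2})$ frequencies have $\Delta_\mu>t$, and at most $O(t^{-1})$ have $1/m>t$. Therefore, uniformly over $\mathcal Y$,
$$\mathbf P(\varepsilon_g>4t)\lesssim\Pi_n^*(t^{-2}+t^{-1})+\mathbf P(1/\ell>t)+\mathbf P\big(\sqrt m\,\psi(\kappa)>t\big)\to0.\qquad∎$$
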